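# The Optimal Batch Size of SGD over All Sampling Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known formulas for the optimal batch size of SGD minimize an upper bound for one fixed sampling rule. We determine the complexity of batch SGD on smooth, strongly convex finite sums when the sampling is optimized as well. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the gradient covariance at the optimum, and let $\tau^*(\epsilon)$ be the least $\tau$ with $\sum_{j\ge\tau}\lambda_j\le\tau L\epsilon$. In the worst case, halving the error at accuracy $\epsilon$ takes updates that use $\Theta(\tau^*(\epsilon)L/\mu)$ gradients. The lower bound holds for every choice of batches, weights and step sizes up to $2/L$, even with full knowledge of the problem. It is attained by a method that learns the batch size and the sampling from one extra data pass per halving. We also determine the complexity under any limit on the batch size, up to logarithms and a constant factor in the limit. Batching can reduce the total cost polynomially, and for noise of rank $r$, linear convergence starts exactly at batch size $r+1$.

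## 1 Introduction

Training a supervised model usually means solving a finite-sum problem
$$x^*=\arg\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad n\ge2.$$
The standard method is batch Stochastic Gradient Descent (SGD). With the step size absorbed into the weights, its iteration is
$$x^{k+1}=x^k-\sum_{i\in S^k}w_i^k\nabla f_i(x^k).\tag{1}$$
Uniform, partition and importance sampling, reshuffling, curricula and adaptive batch sizes are all rules for choosing $S^k$ and $w^k$.

Gower et al. [2] bounded the total complexity $\sum_k|S^k|$ for a given sampling and minimized their bound over the batch size. Alfarra et al. [1] extended the formula to partition samplings and proposed to learn it during training. They proved convergence to a neighborhood of $x^*$ and observed nearly optimal total complexity in experiments. Behind both works lies a more basic question: what is the least total complexity of (1), which batches attain it, and can they be learned?

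**Contributions.**

**The optimal batch size.** We give a formula in terms of the spectrum of the gradient noise. For a flat spectrum it is the formula of [1, 2]. For a decaying spectrum it can be far smaller.

**A lower bound for all strategies.** For each bound on the spectrum we construct one problem on which every trajectory of (1) with steps at most $2/L$ pays the resulting complexity. The batches may be biased, correlated, and chosen with knowledge of $x^*$.

**Learning the optimal batch.** Algorithm 1 matches this bound up to an absolute constant without knowing the spectrum.

**The effect of the batch size.** We characterize the complexity under every limit on the batch size. This shows when batching is needed and when a good ordering of single examples can replace it.

**Related work.** Growing batches are analyzed in [3, 4], and limits of adaptive batch sizes and averaging in [5]. For interpolating least squares with uniform sampling, batch size one is the most efficient [6]. The contents of a batch have been designed by importance sampling [7] and determinantal sampling [8]. The closest algorithm to ours is Carathéodory sampling [9], which matches the full gradient on $d+1$ examples and reuses them for several steps. For single examples, better orders give faster rates [10, 11], and low rank helps to find them [12].

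Lower bounds are known for random reshuffling [13, 14] and for arbitrary permutations [15, 16]. The closest is the bound $\Omega(L\sigma^2/(\mu^2N^2))$ of Cha et al. [16] on the error after $N$ steps with noise level $\sigma$. These results assume a constant step size (see the survey [17]) and one equally weighted visit to each example per epoch.

Our sampler combines the cube method [18] with the variance control of sub-isotropic rounding [19]. Related spectral bounds appear in [20, 21], and we claim no novelty for this tool. Repeated balanced halving is standard in thinning [12]. Snapshots come from SVRG [22], and Lemma 6 adapts the epoch analysis of [10]. The idea that uneven curvature turns oscillation into drift appears in [13, 16].

**SGD overview.** Write $\gamma_k=\sum_{i\in S^k}w_i^k$ for the step size, and set $w_i^k=0$ outside $S^k$.

- A *run* is any sequence (1) with $0\le\gamma_k\le2/L$. Individual weights may be negative.
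- A *$\tau$-run* is a run with nonnegative weights and $|S^k|\le\tau$ for all $k$.
- The *cost* of a run is $\sum_k|S^k|$. Work spent on choosing batches is accounted for in Proposition 1.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $f(x^0)-f(x^*)\le\Delta$.

Put $\kappa=L/\mu$ and $\epsilon_\ell=2^{-\ell}\Delta$. The target accuracy is $\epsilon=\epsilon_\Lambda$ for an integer $\Lambda\ge1$.

Let $\lambda_1(x)\ge\lambda_2(x)\ge\cdots$ be the eigenvalues of the covariance of $\nabla f_1(x),\dots,\nabla f_n(x)$, padded with zeros. Define
$$\sigma_s^2(x)=\sum_{j\ge s}\lambda_j(x).$$
This is the variance left outside the best subspace of dimension $s-1$. In particular, $\sigma_1^2(x)$ is the usual variance and $\sigma_n(x)=0$. A *profile* is any sequence $\sigma_1\ge\sigma_2\ge\cdots$ with $\sigma_s=0$ for $s\ge n$.

**Assumption 2.** $\sigma_s(x^*)\le\sigma_s$ for all $s\ge1$.

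Every problem satisfies Assumption 2 with its own profile.

For uniform batches of size $\tau$ drawn without replacement, [2] guarantees $\frac\mu2\mathbb E\|x^k-x^*\|^2\le\epsilon$ at a cost of order
$$\kappa\max\Big\{\tau,\ \frac{n-\tau}{n-1}\cdot\frac{\sigma_1^2}{L\epsilon}\Big\}\log\frac{2\Delta}{\epsilon}.\tag{2}$$
Their optimal batch size equates the two terms.

## 2 Deriving the Optimal Batch Size

We first ask how small the noise of a well-designed batch can be. For vectors $a_1,\dots,a_n$ and $w\in\mathbb R^n$, write $a(w)=\sum_iw_ia_i$.

**Formula for the gradient noise.**

**Lemma 1.** Fix $x$ and $1\le s\le n$, and let $a_i=\nabla f_i(x)-\nabla f(x)$. One can sample, in polynomial time, a vector $w\in[0,1/s]^n$ with at most $3s$ nonzero entries such that
$$\sum_iw_i=1,\qquad \mathbb Ew_i=\frac1n,\qquad \mathbb E\|a(w)\|^2\le\frac{2\sigma_s^2(x)}s.$$

**Optimal batch size.** A step of order $1/L$ tolerates variance of order $L\epsilon$. This suggests the batch size
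$$\tau^*(\epsilon)=\min\{s\ge1:\ \sigma_s^2\le sL\epsilon\}.\tag{3}$$
To describe smaller batches too, define for $0<\tau\le\infty$
$$B_\tau(\epsilon)=\max\Big\{\tau^*(\epsilon),\ \max_{\tau\le s\le\tau^*(\epsilon)}\sqrt{\frac{s\sigma_s^2}{L\epsilon}}\Big\},\qquad T_\tau=\kappa\sum_{\ell=1}^\Lambda B_\tau(\epsilon_\ell).\tag{4}$$
Here $s$ ranges over integers, and an empty maximum is zero. Thus
$$T_\infty=\kappa\sum_{\ell=1}^\Lambda\tau^*(\epsilon_\ell).$$

**Theorem 1.** Let $\kappa\ge50$. For every $n$, $\Delta$ and profile, there is a problem satisfying Assumptions 1 and 2 on which the following holds for all $\Lambda$. Suppose that a convex combination $\bar x$ of the iterates of a run satisfies $\frac\mu2\|\bar x-x^*\|^2\le\epsilon_\Lambda$. Then:

(i) the cost of the run is at least $2^{-17}T_\infty$;

(ii) if it is a $\tau$-run, its cost is at least $2^{-20}T_{64\tau}$.

The problem has dimension at most $\max\{1,r\}$, where $r$ is the number of nonzero $\sigma_s$.

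The hypothesis holds whenever $f(\bar x)-f(x^*)\le\epsilon_\Lambda$.

The theorem concerns every single trajectory, so it also covers guarantees in expectation. An expected error of at most $\epsilon_\Lambda$ gives error at most $\epsilon_{\Lambda-1}$ with probability at least $1/2$. Moreover, (3) and (4) give $B_\tau(\epsilon/2)\le2B_\tau(\epsilon)$. For $\Lambda\ge2$, the expected cost is therefore at least one sixth of the stated bounds.

The hard problem has one slow coordinate, which is pushed away from its optimum whenever the other coordinates are large. A run makes progress only if it keeps those coordinates small for most of its time. This requires the noise to cancel over short time intervals, and we choose noise vectors such that no small set of them cancels well.

## 3 Proposed Algorithm

Formula (3) and the ideal sampling both depend on $x^*$. Our method replaces $x^*$ by a snapshot, refreshed whenever the target error is halved. The snapshot is used only to choose batches and step sizes, so every update has the form (1).

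If the batch size is limited to $\tau$, we cut each large batch into pieces whose partial sums have little noise. For a point $x$ and an accuracy $u>0$, define:

- $s_0=\max\{1,\lfloor\tau/9\rfloor\}$;
- $\hat\tau$ and $\hat B$, the values of $\tau^*(u)$ and $B_{s_0}(u)$ for the profile $(\sigma_s(x))_s$;
- $J$, the least nonnegative integer with $2^Js_0\ge(2J+1)\hat\tau$;
- $\theta=\hat\tau/((J+1)\hat B)$, which is at most $1$.

**Lemma 2.** Draw $w$ by Lemma 1 with $s=\hat\tau$. One can randomly split $w=v^1+\dots+v^p$, in polynomial time, into nonnegative vectors with at most $\tau$ nonzero entries each and at most $36(J+1)\hat\tau$ in total, so that
$$\mathbb E\sum_{t=1}^p\|v^t\|_1\,\|a(v^1+\dots+v^{t-1})\|^2\le\frac{9Lu}{\theta^2}.$$
For $\tau=\infty$ we have $J=0$, $\theta=1$ and $p=1$.

> **Algorithm 1: SGD with learned batches**
>
> **Input:** $L,\mu,\Delta,\Lambda$, a starting point $x=x^0$, and a batch limit $\tau\in\mathbb N\cup\{\infty\}$.
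>
> **For** $\ell=1,\dots,\Lambda$:
> 1. Set $\tilde x=x$. Compute all $\nabla f_i(\tilde x)$, and then $\hat\tau$ and $\theta$ for $\tilde x$ and $u=\epsilon_\ell$.
> 2. Set $\eta=\theta/(24L)$ and $H=\lceil8/(\mu\eta)\rceil$. Draw $H'$ uniformly from $\{0,\dots,H-1\}$.
> 3. Perform $H'$ rounds. In each, draw fresh $v^1,\dots,v^p$ by Lemma 2 at $\tilde x$, and for $t=1,\dots,p$ set $x\leftarrow x-\eta\sum_iv_i^t\nabla f_i(x)$.
>
> **Output:** $x$.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 generates a $\tau$-run whose output satisfies $\mathbb E[f(x)-f(x^*)]\le\epsilon_\Lambda$.

(i) For $\tau=\infty$, it makes at most $192\kappa\Lambda$ iterations and has expected cost $O(T_\infty)$.

(ii) For finite $\tau$, its expected cost is $O(T_{\tau/18}\log^2n)$.

The constants are absolute. Choosing the batches takes $\Lambda$ further passes over the data.

The algorithm does not receive the profile, so it is optimal for all profiles at once. Its iteration count in (i) is also optimal, since the slow coordinate of the hard problem retains a fraction at least $1-2/\kappa$ of its value at each step.

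**Convergence of $\hat\tau$ to the scale of $\tau^*$.** For the exact profile $\sigma_s=\sigma_s(x^*)$, the proof shows that at every stage
$$\tfrac12\big(\tau^*(\epsilon_\ell)-9\big)\le\mathbb E\hat\tau\le2\tau^*(\epsilon_\ell)+9.$$

**The threshold for linear convergence.** Theorems 1 and 2 differ by a constant factor in the batch limit. For linear convergence the limit can be located exactly.

**Theorem 3.** Let $\kappa\ge50$ and $\sigma_r>0=\sigma_{r+1}$.

(i) A variant of Algorithm 1 generates an $(r+1)$-run with expected error at most $\epsilon_\Lambda$ and cost at most $192(r+1)\kappa\Lambda$.

(ii) There is a problem satisfying Assumptions 1 and 2 on which every $r$-run reaching error $\epsilon$ has cost $\Omega\big(\kappa\sigma_r/(r\sqrt{L\epsilon})\big)$, for all sufficiently small $\epsilon$.

**The price of learning.** The snapshots use $n\Lambda$ gradients. This is at most $T_\infty$ when $\kappa\ge n$. In general we have the following.

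**Proposition 1.** Let $\kappa\ge50$ and $\Lambda\ge2$. Consider methods that know the parameters in Assumptions 1 and 2, access the $f_i$ through first-order queries, and output a convex combination of the iterates of a run. Charge for every gradient used in an update and for every other query. The optimal worst-case expected charge for expected error $\epsilon$ is
$$\Omega\Big(T_\infty+\min\Big\{n,\frac{\sigma_1^2}{\mu\epsilon}\Big\}\Big)\quad\text{and}\quad O\Big(T_\infty+\min\Big\{n\Lambda,\frac{\sigma_1^2}{\mu\epsilon}\Big\}\Big).$$

## 4 Examples

We evaluate the formulas on three profiles. We report no numerical experiments.

**Flat spectrum.** If there are $n-1$ equal eigenvalues, then $\sigma_s^2=\frac{n-s}{n-1}\sigma_1^2$. This is exactly the finite-population factor in (2), and
$$\tau^*(\epsilon)=\Big\lceil\frac{n\sigma_1^2}{\sigma_1^2+(n-1)L\epsilon}\Big\rceil.$$
So in this case the batch size of [1, 2], evaluated at the current accuracy, is optimal among all strategies.

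**Polynomial decay.** Let $\sigma_s^2=s^{1-\alpha}$ for $s<n$, with $\alpha>1$. Take $L\Delta=1$ and $n>\lceil(L\epsilon)^{-1/\alpha}\rceil$. With constants depending on $\alpha$,
$$\tau^*\asymp(L\epsilon)^{-1/\alpha},\qquad T_\infty\asymp\kappa(L\epsilon)^{-1/\alpha}.$$
For large $n$, the bound (2) is of order $\kappa/(L\epsilon)$ up to a logarithm. Designing the batches therefore changes the exponent.

For $\tau\le\tau^*$,
$$T_\tau\asymp\begin{cases}T_\infty,&\alpha\le2,\\ T_\infty\,(\tau^*/\tau)^{\alpha/2-1},&\alpha>2.\end{cases}$$
When $\alpha\le2$, suitably ordered and weighted single examples are optimal up to logarithms. When $\alpha>2$, every method with a bounded batch size and nonnegative weights loses a polynomial factor.

**Exponential decay.** Let $\sigma_s^2=e^{-s}$ for $s<n$, and $L\Delta=1$. Then $T_\infty=O(\kappa\log^2(1/(L\epsilon)))$. Any fixed limit $\tau<n/64$ forces a cost of $\Omega(\epsilon^{-1/2})$ as $\epsilon\to0$.

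**Scope.** Some bound on the step sizes is necessary in Theorem 1. With long steps, full gradient descent needs only $O(\kappa^{0.79}\Lambda)$ iterations [23], which beats $T_\infty$ for a flat spectrum, large $\kappa$ and small $\epsilon$. Momentum and control variates lie outside (1), and we claim no improvement over variance-reduced methods. Finally, we count gradients and use one common smoothness constant. Algorithm 1 stores the snapshot gradients and needs substantial linear algebra.

## Appendix A. Proof of Lemma 1

**Lemma 3.** Let $q^0\in[0,1]^m$, let $b_1,\dots,b_m$ be vectors, and let $\Phi$ be a linear map on $\mathbb R^m$ of rank at most $p$, where $p\ge1$. One can sample $q\in[0,1]^m$ with at most $2p-1$ entries outside $\{0,1\}$ such that $\mathbb Eq=q^0$, $\Phi q=\Phi q^0$, and
$$\mathbb E\|b(q-q^0)\|^2\le2\sum_iq_i^0(1-q_i^0)\|b_i\|^2.$$

*Proof.* Write $b_i=\|b_i\|u_i$ with unit vectors $u_i$. Start at $q=q^0$, and let $I$ be the current set of fractional entries.

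Suppose $|I|\ge2p$. The Gram matrix of $(u_i)_{i\in I}$ has trace $|I|$, so fewer than $|I|/2$ of its eigenvalues exceed $2$. We seek $g$ supported on $I$ such that $\Phi g=0$ and $(g_i\|b_i\|)_{i\in I}$ is orthogonal to the corresponding eigenvectors. These are fewer than $|I|$ linear conditions, so a nonzero solution exists. It satisfies
$$\|b(g)\|^2\le2\sum_ig_i^2\|b_i\|^2.$$

Move $q$ to one of the two endpoints of the segment $(q+\mathbb Rg)\cap[0,1]^m$, with probabilities that make the mean displacement zero. At least one more entry becomes integral. After at most $m$ moves we have $|I|<2p$.

Martingale increments are orthogonal, so
$$\mathbb E\|b(q-q^0)\|^2\le2\sum_i\|b_i\|^2\operatorname{Var}(q_i).$$
Finally, $\operatorname{Var}(q_i)\le q_i^0(1-q_i^0)$ because $q_i\in[0,1]$. ∎

Let $P_s$ project onto the leading $\min\{s-1,d\}$ eigenvectors of the covariance at $x$, and let $Q_s=I-P_s$. Then $\frac1n\sum_i\|Q_sa_i\|^2=\sigma_s^2(x)$. Apply Lemma 3 with
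$$q_i^0=s/n,\qquad b_i=Q_sa_i,\qquad \Phi q=\Big(\sum_iq_i,\ P_sa(q)\Big),\qquad p=s,$$
and put $w=q/s$.

At most $s$ entries of $q$ equal one, and fewer than $2s$ are fractional. Since $a(q^0)=0$, we have $a(w)=b(q-q^0)/s$. Hence
$$\mathbb E\|a(w)\|^2\le\frac2{s^2}\cdot\frac sn\sum_i\|b_i\|^2=\frac{2\sigma_s^2(x)}s.\qquad∎$$

## Appendix B. Proof of Theorem 1

**The hard function.** Let $\xi_1,\dots,\xi_n\in\mathbb R^D$ sum to zero. We choose them later. Write $x=(z,y)\in\mathbb R^D\times\mathbb R$, put $\beta=\sqrt\kappa/2$, and let $\mathcal K=\{(z,y):y\ge\|z\|\}$. Define
$$f(z,y)=\frac\mu2(\|z\|^2+y^2)+\mu\operatorname{dist}^2\big((\beta z,y),\mathcal K\big),\qquad f_i(z,y)=f(z,y)+\langle\xi_i,z\rangle.$$

The squared distance to a closed convex set is convex and $2$-smooth. So each $f_i$ is $\mu$-strongly convex, with smoothness constant at most $\mu+2\mu\beta^2\le L$. We have $x^*=0$ and $\nabla f_i(x^*)=(\xi_i,0)$. The starting point $x^0=(0,\sqrt{2\Delta/\mu})$ has error $\Delta$.

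For $y>0$, the last term of $f$ equals $\frac\mu2(\beta\|z\|-y)_+^2$. Every run therefore obeys
$$z^{k+1}=(1-\gamma_k\rho_k)z^k-\xi(w^k),\tag{5}$$
$$y^{k+1}=(1-\gamma_k\mu)y^k+\gamma_k\mu\,(\beta\|z^k\|-y^k)_+,\tag{6}$$
with scalars $\mu\le\rho_k\le\mu+\mu\beta^2\le L/2$. In particular, $y^{k+1}\ge(1-2/\kappa)y^k$, so $y^k$ stays positive by induction.

Let $K_\ell$ be the first $k$ with $\frac\mu2(y^k)^2\le\epsilon_\ell$. Under the hypothesis of the theorem, $0=K_0\le\dots\le K_\Lambda$ all exist. Let $N_\ell$ be the cost of the steps $K_{\ell-1}\le k<K_\ell$. It suffices to bound each $N_\ell$.

**The cost of one halving.** Let $s\ge1$ be an integer, $\delta>0$ and $M\ge1$. Call the vectors *$(s,\delta,M)$-spread* if $\|\xi(w)\|\ge\delta\omega$ for every $w\in\mathbb R^n$ and every set $S$ such that
$$|S|\le s,\qquad w_i\ge0\ \ (i\notin S),\qquad M\sum_{i\notin S}w_i\le\omega:=\sum_{i\in S}w_i.\tag{7}$$

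**Lemma 4.** We always have $N_\ell\ge\kappa/8$. Suppose that the vectors are $(s,\delta,M)$-spread and
$$h:=\frac{32(M+1)}\delta\sqrt{\frac{\epsilon_\ell}L}<\frac2L.$$
Then $N_\ell\ge(s+1)\kappa/32$. For an $s$-run, also $N_\ell\ge(s+1)\kappa/(16hL)$.

*Proof.* Set $Y=2\sqrt{\epsilon_\ell/\mu}$ and $R=8(M+1)\sqrt{\epsilon_\ell/L}$. Then $\beta R=2(M+1)Y$ and $h=4R/\delta$. Call step $k$ *quiet* if $\|z^k\|\le R$, and *loud* otherwise. The *duration* of a set of steps is the sum of their $\gamma_k$.

*Step 1: progress requires quiet time.* Let $k_0$ be the least index such that $y^k\le Y$ for all $k_0\le k\le K_\ell$. Then
$$k_0\ge K_{\ell-1},\qquad y^{k_0}\ge(1-2/\kappa)Y,\qquad y^{K_\ell}\le Y/\sqrt2.$$
As $\kappa\ge50$, the coordinate $y$ falls by at least $Y/4$ over the steps $k_0\le k<K_\ell$. From now on we consider only these steps.

By (6), a quiet step lowers $y$ by at most $\gamma_k\mu Y$, and a loud step raises it by at least $2M\gamma_k\mu Y$. Their total durations thus satisfy
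$$t_{\rm quiet}-2Mt_{\rm loud}\ge\frac\kappa{4L}.\tag{8}$$
A step of positive duration costs at least one gradient and lasts at most $2/L$. This gives $N_\ell\ge\kappa/8$.

*Step 2: few gradients give little time.* Let $k<k'$ be quiet. Unrolling (5) gives
$$\|\xi(\tilde w)\|\le2R,\qquad \tilde w=\sum_{j=k}^{k'-1}\pi_jw^j,\qquad \pi_j=\prod_{j<i<k'}(1-\gamma_i\rho_i)\in[0,1].\tag{9}$$
Suppose the steps $k,\dots,k'-1$ have total cost at most $s$, and let $t$ be their duration. Then $\tilde w$ has at most $s$ nonzero entries. Using $\rho_i\le L/2$ and telescoping, their sum is
$$\sum_j\pi_j\gamma_j\ge\frac2L\Big(1-\prod_j\big(1-\tfrac{\gamma_jL}2\big)\Big)\ge\frac2L\big(1-e^{-tL/2}\big)\ge\frac12\min\Big\{t,\frac2L\Big\}.$$
The spread property and (9) give $\min\{t,2/L\}\le h$. Since $h<2/L$, we get $t\le h$.

*Step 3: in an $s$-run, a long quiet step is followed by loud time.* Let $k<k'$ be consecutive quiet steps, and let $t'$ be the duration of the loud steps between them. We claim that
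$$\gamma_k\le h+2Mt'.\tag{10}$$
We may assume $2Mt'\le\gamma_k$. Then $t'\le1/L$, so $\pi_k\ge1-t'L/2\ge1/2$.

The vector $\tilde w$ in (9) is nonnegative. Its mass on $S^k$ is at least $\gamma_k/2\ge Mt'$, and its mass elsewhere is at most $t'$. Thus (7) holds with $S=S^k$, and $\delta\gamma_k/2\le2R$. This says $\gamma_k\le h$, which proves (10).

*Step 4: counting.* Form blocks greedily. A block starts at the first quiet step $k$ not yet covered. It ends at the last quiet step $e\ge k$ such that the steps $k,\dots,e-1$ cost at most $s$.

The steps from the start of one block up to, but excluding, the start of the next cost at least $s+1$. So there are at most $N_\ell/(s+1)$ blocks besides the last.

By Step 2, a block has duration at most $h+\gamma_e\le4/L$. Hence (8) gives
$$\frac\kappa{4L}\le\frac4L\Big(\frac{N_\ell}{s+1}+1\Big),$$
and so $N_\ell\ge(s+1)\kappa/32$.

For an $s$-run, apply (10) to the final step of every block except the last. This yields
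$$t_{\rm quiet}\le\frac{2hN_\ell}{s+1}+2Mt_{\rm loud}+\frac4L.$$
Together with (8) and $\kappa/4-4\ge\kappa/8$, this proves the last claim. ∎

**The noise vectors.** For $1\le m\le n$, partition the indices into groups $G_1,\dots,G_m$ whose sizes differ by at most one. Then $p_j=|G_j|/n\in[\frac1{2m},\frac2m]$. For $i\in G_j$, define
$$\zeta_i^m=\frac1{\sqrt m}\Big(\frac{e_j}{\sqrt{p_j}}-(\sqrt{p_1},\dots,\sqrt{p_m})\Big)\in\mathbb R^m.$$
These vectors sum to zero, span a space of dimension $m-1$, and have mean squared norm $(m-1)/m$. With $W_j=\sum_{i\in G_j}w_i$ and $W=\sum_jW_j$,
$$\|\zeta^m(w)\|^2=\frac1m\sum_j\frac{(W_j-p_jW)^2}{p_j}=\frac1m\Big(\sum_j\frac{W_j^2}{p_j}-W^2\Big).\tag{11}$$

Let $\xi_i$ be the concatenation of the vectors $\sqrt{\sigma_{2m}^2-\sigma_{4m}^2}\;\zeta_i^m$ over all $m\in\{2,4,8,\dots\}$ with $\sigma_{2m}>0$. These $m$ satisfy $2m\le r$, so $D+1\le\max\{1,r\}$. If there is no such $m$, the variable $z$ is absent.

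**Lemma 5.** These vectors satisfy Assumption 2. They are $\big(s,\sigma_{64s}/(2\sqrt s),1\big)$-spread whenever $\sigma_{64s}>0$.

*Proof.* The parts with $2m\le s$ occupy at most $s-1$ coordinates. By telescoping, the other parts have total variance at most $\sigma_s^2$. This gives Assumption 2.

Now let $w$ and $S$ satisfy (7) with $M=1$, so that $0\le W\le2\omega$. The groups that meet $S$ carry weight at least $\omega$, and their $p_j$ sum to at most $2s/m$. For $m\ge16s$, Cauchy–Schwarz and (11) give
$$\|\zeta^m(w)\|^2\ge\omega^2\Big(\frac1{2s}-\frac4m\Big)\ge\frac{\omega^2}{4s}.$$
The least power of two that is at least $16s$ is below $32s$. Summing over the parts with $m\ge16s$ gives $\|\xi(w)\|^2\ge\omega^2\sigma_{64s}^2/(4s)$. ∎

**Conclusion.** Fix $\ell$, and write $\tau^*=\tau^*(\epsilon_\ell)$ and $\nu_s=\sigma_s^2/(L\epsilon_\ell)$. For these vectors, Lemma 4 has $hL=128\sqrt{s/\nu_{64s}}$. It therefore applies when $\nu_{64s}>4096s$.

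(i) Take $s=\lceil\tau^*/4096\rceil-1$. If $s=0$, use $N_\ell\ge\kappa/8$. Otherwise $4096s<\tau^*$, so $\nu_{64s}\ge\nu_{4096s}>4096s$ and Lemma 4 applies. In both cases,
$$N_\ell\ge2^{-17}\kappa\tau^*.$$

(ii) Let $64\tau\le s'\le\tau^*$. If $\nu_{s'}\le64s'$, then $\sqrt{s'\nu_{s'}}\le8\tau^*$, and (i) gives $N_\ell\ge2^{-20}\kappa\sqrt{s'\nu_{s'}}$.

Otherwise take $s=\lfloor s'/64\rfloor\ge\tau$. The run is an $s$-run, and $\nu_{64s}\ge\nu_{s'}>4096s$. Hence
$$N_\ell\ge\frac{(s+1)\kappa}{2048}\sqrt{\frac{\nu_{s'}}s}\ge2^{-14}\kappa\sqrt{s'\nu_{s'}}.$$

Combined with (i), this shows $N_\ell\ge2^{-20}\kappa B_{64\tau}(\epsilon_\ell)$. Summing over $\ell$ proves both parts. ∎

## Appendix C. Proof of Lemma 2

**Construction.** Build a binary tree of depth $J$ with root $w$. For $0\le j<J$, put $m_j=\max\{\lceil\hat\tau/2^j\rceil,s_0\}$. If $J\ge1$, then $s_0<\hat\tau$, so $s_0\le m_j\le\hat\tau$.

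To split a node $v$ at depth $j$, apply Lemma 3 on its support with
$$q_i^0=\tfrac12,\qquad b_i=v_iQ_{m_j}a_i,\qquad \Phi q=\Big(\sum_iq_i,\ \sum_iq_iv_i,\ P_{m_j}\sum_iq_iv_ia_i\Big).$$
The children are $(q_iv_i)_i$ and $((1-q_i)v_i)_i$. Each has half the mass of $v$. At most $2m_j+1\le3m_j$ entries of $q$ are fractional.

The pieces $v^t$ are the leaves, taken from left to right. If $\tau<9$, we further cut each leaf into single examples.

**Sizes.** Let $n_j$ be the largest support size at depth $j$. Then
$$n_0\le3\hat\tau,\qquad n_{j+1}\le n_j/2+3(\hat\tau2^{-j}+s_0).$$
For finite $\tau$, it follows that
$$2^Jn_J\le3(2J+1)\hat\tau+6s_02^J\le9s_02^J.$$
So each leaf has at most $9s_0$ nonzero entries, and each piece has at most $\tau$.

If $J\ge1$, minimality of $J$ gives $2^Js_0<4J\hat\tau$, so the total size is at most $36J\hat\tau$. If $J=0$, it is at most $3\hat\tau$.

**Partial sums.** For a node $v$ at depth $j<J$, let $E_v=\sum_i(q_i-\frac12)v_ia_i$. By the last constraint in $\Phi$, this equals $b(q-q^0)$. The nodes at depth $j$ sum to $w$, and their entries are at most $1/\hat\tau$. Lemma 3 therefore gives
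$$\mathbb E\Big[2^{-j}\sum_{v\text{ at depth }j}\|E_v\|^2\Big]\le\frac{\sigma_{m_j}^2(x)}{2^{j+1}\hat\tau}\le\frac{m_j\sigma_{m_j}^2(x)}{2\hat\tau^2}\le\frac{\hat B^2Lu}{2\hat\tau^2}.$$

Let $A^-$ and $A^+$ be the partial sums of the vectors $a(v^t)$ just before and just after the node $v$. The partial sum between its two children is $(A^-+A^+)/2+E_v$. By induction on the depth, the partial sum before a leaf has norm at most
$$\|a(w)\|+\sum_{v\text{ a proper ancestor of the leaf}}\|E_v\|.$$
By Lemma 1 and the choice of $\hat\tau$, we have $\mathbb E\|a(w)\|^2\le2Lu$.

If $\tau<9$, a partial sum inside a leaf $v$ adds a vector of squared norm at most $2^{-J}\sum_iv_i\|a_i\|^2$. The expected average of this quantity over the leaves is $4^{-J}\sigma_1^2(x)$. In this case $s_0=1$ and $2^J\ge\hat\tau$, so it is at most $\hat B^2Lu/\hat\tau^2$.

Every leaf has mass $2^{-J}$. Apply Minkowski's inequality over the randomness of the tree and a uniformly chosen leaf. The square root of the quantity in the lemma is at most
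$$\Big(\sqrt2+\frac J{\sqrt2}+1\Big)\frac{\hat B}{\hat\tau}\sqrt{Lu}\le\frac{3\sqrt{Lu}}\theta.\qquad∎$$

## Appendix D. Proof of Theorem 2

Write $\xi_i=\nabla f_i(x^*)$ and $D_i(x,x')=f_i(x)-f_i(x')-\langle\nabla f_i(x'),x-x'\rangle$. Convexity and smoothness give
$$\frac1{2L}\|\nabla f_i(x)-\nabla f_i(x')\|^2\le D_i(x,x')\le\frac L2\|x-x'\|^2.\tag{12}$$

**Lemma 6.** Let $w=\sum_{t=1}^pv^t$, with $v^t\ge0$ and $\|w\|_1=1$, and let $0<\eta\le1/(4L)$. Put $x_1=x$, $x_{t+1}=x_t-\eta\sum_iv_i^t\nabla f_i(x_t)$, and $Z_t=\xi(v^1+\dots+v^{t-1})$. Then
$$\begin{aligned}\|x_{p+1}-x^*\|^2\le{}&\|x-x^*\|^2-2\eta\sum_iw_i\big(f_i(x)-f_i(x^*)\big)\\&+2\eta^2\|\xi(w)\|^2+2L\eta^3\sum_{t=1}^p\|v^t\|_1\|Z_t\|^2.\end{aligned}$$

*Proof.* Let $A=\sum_{t,i}v_i^tD_i(x^*,x_t)\ge0$. Jensen's inequality and (12) give
$$\|x_t-x\|^2\le2\eta^2\|Z_t\|^2+4\eta^2LA\qquad(1\le t\le p+1).\tag{13}$$
We also have the identity
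$$\langle\nabla f_i(x_t),x-x^*\rangle=f_i(x)-f_i(x^*)+D_i(x^*,x_t)-D_i(x,x_t).$$
Expanding the square and using (12),
$$\begin{aligned}\|x_{p+1}-x^*\|^2\le{}&\|x-x^*\|^2-2\eta\sum_iw_i\big(f_i(x)-f_i(x^*)\big)-2\eta A\\&+\eta L\sum_t\|v^t\|_1\|x_t-x\|^2+\|x_{p+1}-x\|^2.\end{aligned}$$
Substitute (13). The coefficient of $A$ becomes $\eta(-2+4\eta^2L^2+4\eta L)\le0$. ∎

Condition on the start of stage $\ell$. Let $u=\epsilon_\ell$, $\tilde\Delta=f(\tilde x)-f(x^*)$, and $a_i=\nabla f_i(\tilde x)-\nabla f(\tilde x)$.

**Error of the snapshot.** The vectors $c_i=\xi_i-a_i$ are obtained by centering $\xi_i-\nabla f_i(\tilde x)$. By (12), $\frac1n\sum_i\|c_i\|^2\le2L\tilde\Delta$. For all $0\le v\le w$, Jensen's inequality then gives
$$\|c(v)\|^2\le\sum_iw_i\|c_i\|^2,\qquad \mathbb E\sum_iw_i\|c_i\|^2\le2L\tilde\Delta.\tag{14}$$
Also, $\sqrt n\,\sigma_s(x)$ is the Frobenius distance from the matrix of centered gradients to the matrices of rank at most $s-1$. Hence
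$$|\sigma_s(\tilde x)-\sigma_s(x^*)|\le\sqrt{2L\tilde\Delta}.\tag{15}$$

**Accuracy.** Lemmas 1 and 2 and (14) give
$$\mathbb E\|\xi(w)\|^2\le4L(u+\tilde\Delta),\qquad \mathbb E\sum_t\|v^t\|_1\|Z_t\|^2\le\frac{18Lu}{\theta^2}+4L\tilde\Delta.$$
Given the snapshot, the batches of a round are independent of its starting point $x$. With $\eta=\theta/(24L)$, Lemma 6 shows that its end point $x^+$ satisfies
$$\mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-2\eta\Big(f(x)-f(x^*)-\frac{u+\tilde\Delta}4\Big).$$
Sum this over $H$ rounds and use $\|\tilde x-x^*\|^2\le2\tilde\Delta/\mu$. Since $H'$ is uniform, the expected error at the end of the stage is at most
$$\frac{\tilde\Delta}{\mu\eta H}+\frac{u+\tilde\Delta}4\le\frac{\tilde\Delta}8+\frac{u+\tilde\Delta}4.\tag{16}$$
If $\mathbb E\tilde\Delta\le2u$, the expectation of (16) is at most $u$. The accuracy claim follows by induction.

**Cost.** Put $X=\tilde\Delta/u$, so that $\mathbb EX\le2$. Write $\tau^*=\tau^*(u)$, $\nu_s=\sigma_s^2/(Lu)$ and $\hat\nu_s=\sigma_s^2(\tilde x)/(Lu)$.

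By (15), $\hat\nu_s\le2\nu_s+4X$. For $s\ge\tau^*$ this is at most $2\tau^*+4X$. Therefore
$$\hat\tau\le2\tau^*+4X+1,\qquad \mathbb E\hat\tau\le2\tau^*+9.$$
For the exact profile, exchanging the roles of $\tilde x$ and $x^*$ gives $\tau^*\le2\mathbb E\hat\tau+9$.

If $\tau=\infty$, the stage makes at most $192\kappa$ steps, each of cost at most $3\hat\tau$. This proves (i).

For finite $\tau$, let $B=B_{s_0}(u)$. We bound the terms of $\hat B$ in two ranges:

- If $s_0\le s\le\tau^*$, then $\sqrt{s\hat\nu_s}\le\sqrt2B+2\sqrt{\tau^*X}\le3B+X$.
- If $\tau^*\le s\le\hat\tau$, then both $s$ and $\hat\nu_s$ are at most $3B+4X$.

Since also $\hat\tau\le3B+4X$, we obtain $\hat B\le3B+4X$ and $\mathbb E\hat B\le11B$.

The stage has at most $192\kappa/\theta$ rounds, each of cost at most $36(J+1)\hat\tau$. Its cost is thus $O(\kappa(J+1)^2\hat B)$. Finally, $\hat\tau\le n$ gives $J+1=O(\log n)$, and $s_0\ge\tau/18$ gives $B\le B_{\tau/18}(u)$. Summing over the stages proves (ii). ∎

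## Appendix E. Proof of Theorem 3

(i) At each snapshot, consider the polytope
$$\Big\{w\ge0:\ \sum_iw_i=1,\ P_{r+1}a(w)=0\Big\}.$$
It contains the uniform vector, and each vertex has at most $r+1$ nonzero entries. Let $w$ be a random vertex whose mean is the uniform vector. Run Algorithm 1 with these batches, with $\theta=1$ and no splitting.

By Jensen's inequality and (15),
$$\mathbb E\|a(w)\|^2=\mathbb E\|Q_{r+1}a(w)\|^2\le\sigma_{r+1}^2(\tilde x)\le2L\tilde\Delta.$$
With (14), this gives $\mathbb E\|\xi(w)\|^2\le8L\tilde\Delta$. The argument leading to (16) now bounds the expected error after the stage by $\tilde\Delta/8+\tilde\Delta/3\le\tilde\Delta/2$. Each stage costs at most $192\kappa(r+1)$.

(ii) Use the function of Appendix B with $\xi_i=\sigma_r\zeta_i^m$ and $m=r+1\le n$. These vectors have rank $r$ and variance at most $\sigma_r^2$, so Assumption 2 holds.

Let $w$ and $S$ satisfy (7) with $s=r$ and $M=4m$. Some group $G_j$ misses $S$. For this group, $W_j\le\omega/(4m)\le p_j\omega/2$, while $W\ge\omega$. By (11),
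$$\|\zeta^m(w)\|^2\ge\frac{p_j\omega^2}{4m}\ge\frac{\omega^2}{8m^2}.$$
So the vectors are $(r,\sigma_r/(3m),4m)$-spread.

In Lemma 4 with $\ell=\Lambda$, we have $hL=O(r^2\sqrt{L\epsilon}/\sigma_r)$, which is below $2$ for small $\epsilon$. Therefore
$$N_\Lambda\ge\frac{(r+1)\kappa}{16hL}=\Omega\Big(\frac{\kappa\sigma_r}{r\sqrt{L\epsilon}}\Big).\qquad∎$$

## Appendix F. Proof of Proposition 1

**Upper bound.** Algorithm 1 has expected charge $O(T_\infty+n\Lambda)$.

Alternatively, run the same stages without snapshots, using single uniformly drawn examples and $\eta=\min\{1/(24L),\epsilon_\ell/(2\sigma_1^2)\}$. By Lemma 6, a stage ends with expected error at most $\mathbb E\tilde\Delta/8+\eta\sigma_1^2\le\epsilon_\ell$. The total charge is $O(\kappa\Lambda+\sigma_1^2/(\mu\epsilon))$, and $\kappa\Lambda\le T_\infty$. Use whichever method has the smaller bound.

**Lower bound.** Theorem 1 gives $\Omega(T_\infty)$. The other term follows from a standard search argument.

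Let $m=\min\{n,\lfloor\sigma_1^2/(16\mu\epsilon)\rfloor\}$. We may assume $m\ge1$, since otherwise $T_\infty$ dominates. Take the groups of Appendix B, a uniform index $j$, a uniform sign $\varsigma$, and $b=\sqrt{8\mu\epsilon}$. On $\mathbb R$, with $x^0=0$, let
$$f_i(x)=\frac\mu2x^2-\frac{\varsigma b}{p_j}\,x\,\mathbf 1\{i\in G_j\}.$$
The variance at the optimum is at most $2mb^2\le\sigma_1^2$, and the initial error is $4\epsilon\le\Delta$. So both assumptions hold.

If the method never queries $G_j$, its output is independent of $\varsigma$, and its mean error is at least $4\epsilon$. It must therefore query $G_j$ with probability at least $3/4$. It finds $G_j$ within its first $m/2$ queries with probability at most $1/2$. Its expected number of queries is thus at least $m/8$. ∎
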